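# Traction at every level: a dimension-free curvature bound for the normal distribution function, and linearly convergent probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a nondegenerate standard normal distribution function in $n$ variables, and let $\phi=-\log F$. We prove that $\nabla^2\phi\succeq\frac18\operatorname{diag}(\nabla F)$ holds at every point, in every dimension and for every correlation structure. The constant is optimal up to an absolute factor. We also prove an upper bound on the Hessian, which involves the largest diagonal entry $V$ of the inverse correlation matrix. Given a feasible point of probability at least $p$, it follows that $F$ can be maximized over a polyhedron, to accuracy $\varepsilon\le\min\{p,1/2\}$, with $O\big(p^{-2}V\sqrt{\log(n/\varepsilon)}\,\log(1/\varepsilon)\big)$ gradient evaluations. Each evaluation is followed by the solution of one explicit convex subproblem. Sufficiently small gradient errors have only a quadratic effect. For the inner approximation scheme analyzed by Fábián, we show that a single line search in a suitable direction yields a reduced cost that is an explicit fraction of the optimality gap, from the first iteration on.

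**Keywords** Stochastic optimization · Probabilistic problems · Logconcavity · Column generation

## 1 Introduction

Let $\xi$ be an $n$-dimensional normal vector with standard normal components and a positive definite correlation matrix $R=(r_{ij})$. We write $F(z)=\Pr(\xi\le z)$ and $\phi=-\log F$, and study the problem

$$\max F(Tx)\quad\text{subject to}\quad Ax\le b. \tag{1}$$

Fábián et al. (2018) solved (1) by inner approximation of the epigraph of $\phi$, and observed that one line search was enough to find a good new test point. Fábián (2020) explained this observation for a regularized objective. The explanation applies after an unspecified number of iterations, and it assumes that $\nabla^2\phi$ is well-conditioned at the optimum (Assumption 11 of that paper).

Taken literally, this assumption can fail badly for $\phi$. With two independent components, the condition number at $z=(2,6)$ exceeds $10^6$. We show that the difficulty lies in the scaling of the variables, and that the gradient supplies the right scale. Our main result is the inequality

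$$\nabla^2\phi(z)\ \succeq\ \tfrac18\operatorname{diag}\big(\nabla F(z)\big)\qquad(z\in\mathbb R^n). \tag{2}$$

It involves neither $n$ nor $R$, and it holds at every probability level.

We complement (2) with an upper bound. Let $V=\max_i(R^{-1})_{ii}$ be the largest variance inflation factor of $\xi$. Suppose that $F(z)\ge p$ and that no component of $z$ exceeds $\zeta\ge0$. Then the Hessian, scaled by the gradient, has condition number at most $16p^{-2}V(\zeta+2)$. For accuracy $\varepsilon$ it is enough to take $\zeta=\sqrt{2\log(n/\varepsilon)}$. For fixed $p$ and $V$, the number of gradient evaluations needed to solve (1) thus grows at most like $\sqrt{\log n}$ with the dimension.

### 1.1 The broader context: curvature of probabilistic functions

Convexity of $\phi$ is due to Prékopa (1973). Concavity of $F$ itself for large arguments was studied in Prékopa (2001). Quantitative theory needs more than convexity. For example, strong concavity of $\log F$ appears as a hypothesis in the stability analysis of Henrion and Römisch (2004). A related question is whether a constraint $F(f(x))\ge p$ is convex when $f$ is not concave. Known answers require a high level $p$, together with independence or conditions on the copula; see Henrion and Strugarek (2008) and Laguel et al. (2021).

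In convex geometry, $\nabla^2\phi$ is a second variation of Gaussian measure. Ehrhard's inequality (Ehrhard 1983) sharpens Prékopa's theorem. As Kolesnikov and Milman (2016) point out, the gain in the second variation has rank one and vanishes on perturbations of mean zero. In our setting these are the directions tangent to a level set of $F$. Bounds that are effective in such directions are known for symmetric bodies and symmetric perturbations; see Hosle et al. (2020), and the proof of the logarithmic Brunn–Minkowski conjecture in OpenAI (2026). Inequality (2) requires no symmetry.

On the algorithmic side, gradients of $F$ are the main expense, since each component calls for an $(n-1)$-dimensional distribution function. General cutting-plane methods, such as that of Vaidya (1996), use $O(n)$ gradients per digit of accuracy, whatever $V$ is. For correlated normal distributions, we know of no earlier bound that is sublinear in $n$ and polylogarithmic in $1/\varepsilon$.

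Several of our techniques have precedents. Deriving a spectral inequality from concavity on the facets is close in spirit to Shenfeld and van Handel (2019). Borell (2003) used a maximum principle for the heat equation to prove Ehrhard's inequality. Separable exponential majorants go back to the iterative scaling of Darroch and Ratcliff (1972). Rescaling the minimizer of a lower model is familiar from the analysis of Newton-type methods, e.g., in Karimireddy et al. (2018).

### 1.2 Overview of the paper

Section 2 collects notation and classical facts. The lower bound on the curvature is proved in Sect. 3, and the upper bound in Sect. 4. In Sect. 5 we integrate these bounds, and enclose $\phi$ between two exponential models that are built from a single gradient. Section 6 contains the algorithmic results. Section 7 examines the sharpness of the bounds, and Sect. 8 is a closing discussion.

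## 2 Notation and classical tools

Let $\Phi$ denote the univariate standard normal distribution function, $\mathbf 1$ the all-ones vector, and $\partial_h$ the derivative in the direction $h$. We put

$$a=\nabla F,\qquad P=-\nabla^2F,\qquad g=-\nabla\phi=a/F,\qquad G=\operatorname{diag}(g),\qquad H=\nabla^2\phi=P/F+gg^T .$$

All these are smooth functions of $z$. The objective is never regularized in this paper.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and choose unit vectors $\nu_i$ with $\nu_i^T\nu_j=r_{ij}$. Then $F(z)=\gamma(K_z)$, where

$$K_z=\{\eta\in\mathbb R^n\mid \nu_i^T\eta\le z_i\ \ (i=1,\dots,n)\}.$$

Let $\gamma_i$ be the surface measure of the $i$th facet of $K_z$, weighted by the Gaussian density. For a polynomial $f$, we have $\partial_i\int_{K_z}f\,d\gamma=\int f\,d\gamma_i$. In particular, $\gamma_i$ has total mass $a_i$. The divergence theorem gives

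$$\int_{K_z}\eta\,d\gamma(\eta)=-\sum_i a_i\nu_i. \tag{3}$$

We use two classical theorems. *Prékopa's theorem* states that integrating a logconcave function over some of its variables yields a logconcave function of the others. In particular $H\succeq0$. *Ehrhard's inequality* states that $\Phi^{-1}(\gamma(\cdot))$ is concave under Minkowski combinations of convex sets. Hence $Q=\Phi^{-1}(F)$ is concave, and differentiating $F=\Phi(Q)$ twice gives

$$P\ \succeq\ \frac{Q}{\Phi'(Q)}\,aa^T. \tag{4}$$

Ehrhard's inequality is needed only in Sect. 3.4.

**Observation 1** *The following statements hold.*

*(a) We have $0<a_i<1/2$, and $\log a_i(z)+z_i^2/2$ is a concave function of $z$.*

*(b) We have $P_{ij}\le0$ for $i\ne j$, and $\sum_j r_{ij}P_{ij}=z_ia_i$ for each $i$.*

*(c) For each unit vector $e$, we have $\sum_ia_i|\nu_i^Te|\le\sqrt{2/\pi}$.*

*(d) If $z\le\zeta\mathbf 1$ with $\zeta\ge0$, then $\sum_ia_i\le(\zeta+1)(1-F)$.*

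These facts are standard, and short proofs are given in the Appendix. We also use $F(z)\le\Phi(z_i)$, which shows that every level set $\{F\ge p\}$ with $p>0$ is bounded from below.

## 3 A lower bound on the curvature

Define the increasing function

$$w(p)=\max\{p/8,\ \Phi^{-1}(p)\}\qquad(0<p<1).$$

**Theorem 2** *For every $n$, every positive definite correlation matrix $R$ and every $z\in\mathbb R^n$, we have $H(z)\succeq w(F(z))\,G(z)$.*

The main part is the bound with $p/8$, which is (2). It is proved in Sects. 3.1–3.3. The bound with $\Phi^{-1}(p)$, proved in Sect. 3.4, is a supplement that improves the constants at high levels.

The plan is to examine a point where the ratio of curvature to probability is least. The first-order condition there shows that the critical direction cannot be concentrated on a remote part of the boundary of $K_z$. This controls the drift term in the second-order condition, and a contradiction follows if the ratio is below $1/8$.

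Let $\lambda(z)\ge0$ be the least eigenvalue of $G^{-1/2}HG^{-1/2}$. It is a continuous function of $z$. Given a point $z$, choose $h$ and define $y$ so that

$$Hh=\lambda Gh,\qquad h^TGh=1,\qquad y=(h_1^2,\dots,h_n^2) \tag{5}$$

hold at $z$. Keeping $h$ and $y$ fixed, define the smooth functions

$$\alpha=h^THh=\partial_h^2\phi,\qquad\beta=h^TGh=-\partial_y\phi .$$

We have $\alpha/\beta\ge\lambda$ everywhere, with equality at $z$. At $z$ we also have $\partial_y\phi=-1$ and $\partial_yF=F$.

### 3.1 Moving the facets

**Lemma 3** *At the point $z$, with the notation (5),*

$$\partial_y(\alpha/\beta)\ \ge\ (1-\lambda^2)\,y^TGy-\lambda+\lambda\,y^THy\ \ge\ y^TGy-\lambda. \tag{6}$$

*Proof* We have $\log g_i=\log a_i+\phi$, so Observation 1(a) gives $\partial_h^2\log g_i\le-h_i^2+\lambda$. Moreover $\partial_hg_i=-(Hh)_i=-\lambda g_ih_i$. Therefore

$$\partial_i\alpha=-\partial_h^2g_i=-g_i\,\partial_h^2\log g_i-\frac{(\partial_hg_i)^2}{g_i}\ \ge\ g_i\big((1-\lambda^2)h_i^2-\lambda\big).$$

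Multiplying by $y_i$ and summing, we get $\partial_y\alpha\ge(1-\lambda^2)y^TGy-\lambda$. Also $\partial_y\beta=-y^THy$, and $\partial_y(\alpha/\beta)=\partial_y\alpha-\lambda\,\partial_y\beta$ at $z$. This proves the first inequality. The second follows from $H\succeq\lambda G$. $\square$

We need a crude preliminary bound to ensure that a minimum is attained in Sect. 3.3.

**Lemma 4** *We have $\lambda\ge F/n$ everywhere.*

*Proof* Suppose that $\lambda F-F^2/n$ is negative at $z^0$. This function is at least $-F^2/n$, so it attains its minimum over $\{z\le z^0\}$ at some point $z$. With the notation (5), the function $F\alpha/\beta-F^2/n$ also has a minimum at $z$ over this set. The direction $-y$ is feasible, so (6) gives

$$0\ \ge\ \partial_y\big(F\alpha/\beta-F^2/n\big)\ \ge\ F\,\big(y^TGy-2F/n\big).$$

But $g^Ty=1$, and the Cauchy–Schwarz inequality yields $y^TGy\ge1/\sum_ig_i=F/\sum_ia_i>2F/n$. This is a contradiction. $\square$

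### 3.2 The displacement of the mean

In the rest of Sect. 3 we write $\langle u,v\rangle=u^TRv$, and $\|u\|=\langle u,u\rangle^{1/2}$. Thus $\|u\|$ is the Euclidean length of $\sum_iu_i\nu_i$.

For any $y$, one can show that $\|Hy\|^2\le y^THy$. This falls just short of what we need. The next lemma obtains a strict improvement from the nonnegativity of $y$.

**Lemma 5** *Let $y\ge0$ satisfy $g^Ty=1$ and $y^THy\le2.01$ at $z$. Then $\|Hy\|^2\le8/5$.*

*Proof* Let $\mu$ be the measure $\gamma$ conditioned on $K_z$, and let $\mu'=F^{-1}\sum_iy_i\gamma_i$. By our hypotheses, $\mu'$ is a probability measure. For a fixed polynomial $f$, we have

$$\partial_y\,\mathrm E_\mu f=\mathrm E_{\mu'}f-\mathrm E_\mu f. \tag{7}$$

By (3), the mean of $\mu$ is $m=-\sum_ig_i\nu_i$. Hence $\partial_ym=\sum_i(Hy)_i\nu_i$, and this vector has length $\Delta=\|Hy\|$. We may assume $\Delta>0$.

Fix $m$ and the unit vector $e=\partial_ym/\Delta$ at their values at $z$. Put $X=e^T(\eta-m)$ and $\sigma^2=\mathrm E_\mu X^2$. Then $\mathrm E_\mu X=0$, and (7) gives $\mathrm E_{\mu'}X=\Delta$. By Jensen's inequality, $\mathrm E_{\mu'}X^2\ge\Delta^2$.

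For $t,c\in\mathbb R$ and $v>0$, consider

$$J(t,c,v)=\log\int_{K_{z+ty}}\exp\Big(\frac{X^2}2-\frac{(X-c)^2}{2v}\Big)\,d\gamma(\eta).$$

The function $X^2/2-|\eta|^2/2$ is concave in $\eta$. The function $(X-c)^2/v$ is jointly convex in $(\eta,c,v)$. The set $\{(\eta,t)\mid\eta\in K_{z+ty}\}$ is convex. Hence $J$ is concave, by Prékopa's theorem.

At $(t,c,v)=(0,0,1)$, differentiation and (7) give

$$J_{tt}=-y^THy,\qquad J_{tc}=\Delta,\qquad J_{cc}=\sigma^2-1,$$

$$J_{tv}=\tfrac12\big(\mathrm E_{\mu'}X^2-\sigma^2\big),\qquad J_{vv}=-\sigma^2+\tfrac14\operatorname{Var}_\mu(X^2)\ \ge\ -\sigma^2 .$$

Concavity implies $J_{tc}^2\le J_{tt}J_{cc}$ and $J_{tv}^2\le J_{tt}J_{vv}$. Consequently

$$\Delta^2\le2.01\,(1-\sigma^2)\qquad\text{and}\qquad\Delta^2\le\sigma^2+2\sigma\sqrt{2.01}.$$

The first bound is below $8/5$ if $\sigma\ge0.47$, and the second is below $8/5$ if $\sigma\le0.47$. $\square$

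### 3.3 The bound that holds at every level

*Proof of (2)* Suppose that $\lambda(z^0)<F(z^0)/8$ at some point $z^0$. Define

$$\psi(z)=\sum_i\log\big(1+\max\{z_i,0\}^3\big),\qquad\Theta=\log\lambda+(1+\epsilon)\phi+\epsilon\psi,$$

where $0<\epsilon\le0.01$ is small enough that $\Theta(z^0)<-\log8$. The function $\psi$ is nonnegative, twice continuously differentiable and nondecreasing in each variable.

Lemma 4 gives $\Theta\ge-\log n+\epsilon(\phi+\psi)$, and the right-hand side tends to infinity with $|z|$. So $\Theta$ has a global minimizer $z$. Since $\log(\lambda/F)\le\Theta$, we have

$$0<\lambda<F/8<1\quad\text{at }z. \tag{8}$$

Choose $h$ and $y$ by (5), and put $\ell=\log(\alpha/\beta)$. Then $\ell+(1+\epsilon)\phi+\epsilon\psi$ also has a minimum at $z$.

*The first-order condition.* At $z$ we have

$$\nabla\ell=(1+\epsilon)g-\epsilon\nabla\psi. \tag{9}$$

Since $y\ge0$, this gives $\partial_y\ell\le1+\epsilon$. On the other hand, the first inequality in (6) and $0<\lambda<1$ give $\partial_y\ell\ge-1+y^THy$. Hence $y^THy\le2+\epsilon$, and Lemma 5 yields

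$$\|Hy\|^2\le8/5. \tag{10}$$

*The second-order condition.* Consider the operator

$$\mathcal L=\sum_{i,j}r_{ij}\partial_i\partial_j+\sum_iz_i\partial_i .$$

Summing the identities of Observation 1(b) gives $\mathcal LF=0$. Hence

$$\mathcal L\phi=\|\nabla\phi\|^2. \tag{11}$$

We differentiate (11) once along $y$, and twice along $h$. Using the rule $\partial_h\mathcal L=\mathcal L\partial_h+\partial_h$, we obtain

$$\mathcal L\beta=-\beta+2\langle\nabla\phi,\nabla\beta\rangle,\qquad\mathcal L\alpha=-2\alpha+2\langle\nabla\phi,\nabla\alpha\rangle+2\|Hh\|^2 .$$

For a positive function $f$ we have $\mathcal L\log f=\mathcal Lf/f-\|\nabla\log f\|^2$. Therefore

$$\mathcal L\ell=-1+\frac{2\|Hh\|^2}{\alpha}+2\langle\nabla\phi,\nabla\ell\rangle-\|\nabla\ell\|^2-2\langle\nabla\ell,\nabla\log\beta\rangle .$$

At $z$ we have $\|Hh\|^2/\alpha=\lambda\|Gh\|^2$ and $\nabla\log\beta=-Hy$. At a minimum, the gradient vanishes and the Hessian is positive semidefinite, so $\mathcal L(\ell+(1+\epsilon)\phi+\epsilon\psi)\ge0$. That is,

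$$0\le-1+2\lambda\|Gh\|^2-2\langle g,\nabla\ell\rangle-\|\nabla\ell\|^2+2\langle\nabla\ell,Hy\rangle+(1+\epsilon)\|g\|^2+\epsilon\mathcal L\psi .$$

Both $\|\nabla\psi\|$ and $|\mathcal L\psi|$ are bounded by constants that depend only on $n$. Substituting (9) and using (10), we get

$$0\le-1+2\lambda\|Gh\|^2-(2-C\epsilon)\|g\|^2+2\langle g,Hy\rangle+C\epsilon, \tag{12}$$

where $C$ depends only on $n$.

*Conclusion.* For a unit vector $e$, the Cauchy–Schwarz inequality and Observation 1(c) give

$$\Big(\sum_ig_ih_i\,\nu_i^Te\Big)^2\le\sum_ig_i(\nu_i^Te)^2\le\frac{\sqrt{2/\pi}}F .$$

Thus $\|Gh\|^2\le\sqrt{2/\pi}/F$. By (8), we get $2\lambda\|Gh\|^2<\frac14\sqrt{2/\pi}<0.1995$.

If $C\epsilon<2$, the two terms of (12) that contain $g$ sum to at most $\|Hy\|^2/(2-C\epsilon)$. Hence

$$1\le0.1995+\frac{8/5}{2-C\epsilon}+C\epsilon .$$

This is false for sufficiently small $\epsilon$. $\square$

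### 3.4 Levels above one half

*Completion of the proof of Theorem 2* Let $S=\operatorname{diag}(a)$. Since $H\succeq P/F$, it suffices to show that $P\succeq QS$ wherever $Q>0$.

Suppose this fails at $z^0$. Minimize $h^TPh/h^TSh-Q$ over unit vectors $h$ and over the compact set $\{z\le z^0\mid F(z)\ge1/2\}$. Let $(z,h)$ be a minimizer, and let $\omega$ be the value of the quotient there. By (4) and our supposition, $0\le\omega<Q$.

By Observation 1(b), replacing $h$ with $|h|$ does not increase the quotient, so we may assume $h\ge0$. Minimality in $h$ gives $P\succeq\omega S$ and $Ph=\omega Sh$. Put $y_i=h_i^2$ and $s_k=\sum_ia_ih_i^k$.

By Observation 1(a), we have $-\partial_h^2a_i\ge a_ih_i^2-(\partial_ha_i)^2/a_i=(1-\omega^2)a_ih_i^2$. Consequently

$$\partial_y(h^TPh)\ge(1-\omega^2)s_4,\qquad\partial_y(h^TSh)=-y^TPy\le-\omega s_4 .$$

So the derivative of the quotient along $y$ is at least $s_4/s_2$. Since $Q>0$, the direction $-y$ is feasible. Hence $s_4/s_2\le\partial_yQ=s_2/\Phi'(Q)$.

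Hölder's inequality gives $s_2^3\le s_1^2s_4$. Combining the last two estimates, we get $s_2\le s_1^2/\Phi'(Q)$. Now (4) yields

$$\omega s_2=h^TPh\ \ge\ Qs_1^2/\Phi'(Q)\ \ge\ Qs_2,$$

which contradicts $\omega<Q$. $\square$

## 4 An upper bound, and the conditioning of the objective

Recall that $V=\max_i(R^{-1})_{ii}$. Thus $1/V$ is the least conditional variance of a component of $\xi$ given the others, and $V\ge1$.

**Theorem 6** *If $z\le\zeta\mathbf 1$ with $\zeta\ge0$, then*

$$H(z)\ \preceq\ 2V\Big(\frac{\zeta+2}{F(z)}-1\Big)G(z).$$

*Proof* We first bound the diagonal of $P$. Let $\rho(s)$ be the value of $a_i$ when $z_i$ is replaced by $s$. This is the integral of the density of $\xi$ over the other variables, on a domain that does not depend on $s$. Hence $\rho(s)\exp((R^{-1})_{ii}s^2/2)$ is a mixture of exponential functions of $s$, and is therefore logconvex.

It follows that $q=-\rho'/\rho$ satisfies $q'\le V$. So $q(z_i)\le q(s)+V(z_i-s)$ for $s\le z_i$. We integrate this inequality against the probability density $\rho(s)/F$ on $(-\infty,z_i]$. The integral of $q$ is $-g_i<0$, so

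$$\frac{P_{ii}}{a_i}=q(z_i)\le V\big(z_i-\mathrm E[\xi_i\mid\xi\le z]\big)\le V\Big(\zeta+\frac1F\Big).$$

The last step uses $\mathrm E|\xi_i|\le1$.

By Observation 1(b), any vector $h$ satisfies $h^TPh+|h|^TP|h|\le2\sum_iP_{ii}h_i^2$. Since $H\succeq0$, we obtain

$$h^THh\le h^THh+|h|^TH|h|\le\frac2F\sum_iP_{ii}h_i^2+2\big(g^T|h|\big)^2\le2\Big(V\Big(\zeta+\frac1F\Big)+\sum_ig_i\Big)h^TGh .$$

Observation 1(d) gives $\sum_ig_i\le(\zeta+1)(1/F-1)$. As $V\ge1$, the claim follows. $\square$

Given $p\in(0,1)$ and $\zeta\ge0$, we use the following constants from now on:

$$w=w(p),\qquad L=\frac{2V(\zeta+2)}p,\qquad\theta=\frac wL\ \ge\ \frac{p^2}{16V(\zeta+2)}. \tag{13}$$

**Corollary 7** *If $F(z)\ge p$ and $z\le\zeta\mathbf 1$, then $wG\preceq H\preceq LG$ holds at $z$. In particular $\theta\le1$, and the condition number of $G^{-1/2}HG^{-1/2}$ is at most $1/\theta$.*

This is a scaled form of the assumption in Fábián (2020). It holds on the whole truncated level set, and not only at the optimum.

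## 5 Exponential models

The scaling matrix $G$ may change by many orders of magnitude between two points. Corollary 7 therefore does not give useful quadratic models over long steps. It does give exponential ones.

Fix a point $\bar z$, and for $\tau>0$ define

$$E_\tau(d)=\frac1\tau\sum_ig_i(\bar z)\big(e^{-\tau d_i}-1\big)\qquad(d\in\mathbb R^n).$$

These functions are convex and separable, and they satisfy

$$E_L(\theta d)=\theta E_w(d). \tag{14}$$

**Proposition 8** *Let $F(\bar z)\ge p$.*

*(a) If $F(\bar z+d)\ge p$, then $\phi(\bar z+d)\ge\phi(\bar z)+E_w(d)$.*

*(b) If $\bar z\le\zeta\mathbf 1$, $\ \bar z+d\le\zeta\mathbf 1$ and $\phi(\bar z)+E_L(d)\le-\log p$, then $\phi(\bar z+d)\le\phi(\bar z)+E_L(d)$.*

*Proof* Join $\bar z$ to $\bar z+d$ by the curve

$$z_i(t)=\bar z_i-\frac1\tau\log\big(1-t+te^{-\tau d_i}\big)\qquad(0\le t\le1). \tag{15}$$

Each coordinate is monotone, and $\ddot z_i=\tau\dot z_i^2$. Hence $f(t)=\phi(z(t))$ satisfies

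$$f'(0)=E_\tau(d),\qquad f''=\dot z^T(H-\tau G)\dot z. \tag{16}$$

(a) Take $\tau=w$. Let $s$ be the least nonnegative number such that the shifted curve $z(t)+s\mathbf 1$ lies in $\{F\ge p\}$. The formula for $f''$ applies to the shifted curve too. By Theorem 2, $\phi$ is convex along it, and so attains its maximum at an endpoint.

If $s>0$, then $F>p$ at both endpoints, and hence along the whole shifted curve. This contradicts the minimality of $s$. So $s=0$, the function $f$ is convex, and $f(1)\ge f(0)+f'(0)$.

(b) Take $\tau=L$. The curve lies in $\{z\le\zeta\mathbf 1\}$. Because of the term $-1$ in Theorem 6, there is $p'\in(0,p)$ such that $H\preceq LG$ wherever $F\ge p'$ and $z\le\zeta\mathbf 1$.

Let $t^*\le1$ be the largest number such that $F(z(t))\ge p'$ on $[0,t^*]$. Then $f$ is concave on this interval, and

$$f(t^*)\le f(0)+t^*E_L(d)\le-\log p<-\log p'.$$

By continuity, this forces $t^*=1$. $\square$

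The lower model does not depend on the correlation structure, except through $g(\bar z)$. Its proof also gives a convexity result that needs no threshold on the probability.

**Corollary 9** *Let $p\in(0,1)$, and let $f=(f_1,\dots,f_n)$ be defined on a convex set. If each function $\exp(-w(p)f_i)$ is convex, then the set $\{x\mid F(f(x))\ge p\}$ is convex, and $\phi\circ f$ is convex on it.*

*Proof* Take $x^0,x^1$ in this set, and join $f(x^0)$ to $f(x^1)$ by the curve (15) with $\tau=w$. By hypothesis, $f((1-t)x^0+tx^1)\ge z(t)$. The function $\phi$ is nonincreasing in each variable, and we have shown that it is convex along the curve. $\square$

## 6 On the efficiency of a single gradient

Let $\mathcal C\subset\{z\le\zeta\mathbf 1\}$ be a nonempty closed convex set. Let $z^*$ minimize $\phi$ over $\mathcal C$, and put $\phi^*=\phi(z^*)$. This minimizer exists, as do those of the subproblems below. Indeed, the objectives tend to infinity when a coordinate tends to $-\infty$.

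### 6.1 Linear convergence

**Theorem 10** *Let $\bar z\in\mathcal C$ satisfy $F(\bar z)\ge p$, and let $z^+$ solve*

$$\min_{z\in\mathcal C}\ \sum_i\partial_iF(\bar z)\,e^{-L(z_i-\bar z_i)}. \tag{17}$$

*Then $F(z^+)\ge p$, and*

$$\phi(z^+)-\phi^*\le(1-\theta)\big(\phi(\bar z)-\phi^*\big),\qquad\phi(\bar z)-\phi^*\le-E_L(z^+-\bar z)/\theta .$$

*Proof* The point $z^+$ minimizes $E_L(z-\bar z)$ over $\mathcal C$. Let $d^*=z^*-\bar z$. Since $\bar z+\theta d^*\in\mathcal C$, relation (14) and Proposition 8(a) give

$$E_L(z^+-\bar z)\le E_L(\theta d^*)=\theta E_w(d^*)\le-\theta\big(\phi(\bar z)-\phi^*\big)\le0 .$$

This proves the second estimate. It also shows that Proposition 8(b) applies, which gives the other claims. $\square$

The second estimate provides a computable stopping criterion. For a polyhedron $\mathcal C$, problem (17) is a geometric programming problem, and solving it requires no probability computations.

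**Corollary 11** *Suppose that a feasible point $\check x$ of (1) with $F(T\check x)\ge p$ is known. Let $0<\varepsilon\le\min\{p,1/2\}$ and $\zeta=\sqrt{2\log(n/\varepsilon)}$. Then a feasible point whose probability is within $\varepsilon$ of the supremum in (1) can be found with*

$$\big\lceil128\,p^{-2}\,V(\zeta+2)\log(2/\varepsilon)\big\rceil$$

*evaluations of $\nabla F$, and as many solutions of (17).*

*Proof* Let $\mathcal C$ be the polyhedron of all $z\le\zeta\mathbf 1$ such that $z\le Tx$ for some $x$ with $Ax\le b$. Truncating the components of a vector at $\zeta$ lowers $F$ by at most $n(1-\Phi(\zeta))\le\varepsilon/2$. So the restriction to $\mathcal C$ costs at most $\varepsilon/2$, and the truncation of $T\check x$ has probability at least $p/2$.

We iterate Theorem 10 from this point, with $p/2$ in place of $p$. Then $\theta\ge p^2/(64V(\zeta+2))$, and the initial gap is at most $\log(2/p)\le2/\varepsilon$. After $\lceil2\theta^{-1}\log(2/\varepsilon)\rceil$ steps, the gap is at most $\varepsilon/2$. Finally, $F(z^*)-F(z)\le\phi(z)-\phi^*$ holds on $\mathcal C$, and we return a feasible $x$ with $Tx\ge z$. $\square$

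The bound is independent of $T$, $A$ and $b$. One may also reset $p$ to $F(\bar z)$ at each step, and then $\theta$ increases as the probability improves. In this sense the procedure gains traction.

High reliability does no harm to the rate. Fix $n$, and choose $\zeta$ so that $n(1-\Phi(\zeta))$ is a fixed fraction of $1-p$. Then $\zeta/\Phi^{-1}(p)\to1$ as $p\to1$, and $\theta$ tends to $1/(2V)$.

### 6.2 Noise in gradient computation

Suppose that only an estimate $\tilde g>0$ of $g(\bar z)$ is available. Let $\tilde E_\tau$ be the model built from $\tilde g$.

**Theorem 12** *Start from $z^0\in\mathcal C$ with $F(z^0)\ge p$. Given $\bar z=z^k$, let $z^{k+1}$ minimize $\tilde E_{2L}(z-\bar z)$ over $\mathcal C$. Assume that each estimate satisfies*

$$\sum_i\frac{(\tilde g_i-g_i)^2}{\min\{g_i,\tilde g_i\}}\le\chi,\qquad\text{where}\quad\phi^*+3\chi/w\le-\log p .$$

*Then $F(z^k)\ge p$ for all $k$, and*

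$$\phi(z^k)-\phi^*\le(1-\theta/4)^k\big(\phi(z^0)-\phi^*\big)+3\chi/w .$$

*Proof* For positive numbers $c,c',t$, we have

$$c(t-1)\le\frac{c'}2(t^2-1)+\frac{(c-c')^2}{2c'},$$

because the difference of the two sides is $(c't-c)^2/(2c')$. Taking $t=e^{-\tau d_i}$ and summing, we obtain

$$E_\tau\le\tilde E_{2\tau}+\frac\chi{2\tau},\qquad\tilde E_\tau\le E_{2\tau}+\frac\chi{2\tau}.$$

Suppose that $F(\bar z)\ge p$, and let $d^*=z^*-\bar z$. Then

$$E_L(z^{k+1}-\bar z)\le\tilde E_{2L}\Big(\frac\theta4d^*\Big)+\frac\chi{2L}=\frac\theta4\Big(\tilde E_{w/2}(d^*)+\frac{2\chi}w\Big)\le\frac\theta4\Big(E_w(d^*)+\frac{3\chi}w\Big).$$

By Proposition 8(a), it follows that

$$\phi(\bar z)+E_L(z^{k+1}-\bar z)\le\Big(1-\frac\theta4\Big)\phi(\bar z)+\frac\theta4\Big(\phi^*+\frac{3\chi}w\Big)\le-\log p .$$

By Proposition 8(b), the left-hand side is an upper bound on $\phi(z^{k+1})$. Induction completes the proof. $\square$

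For example, suppose that each component has relative error at most $\delta\le1/2$. By Observation 1(d), we may then take $\chi=2\delta^2(\zeta+1)(1-p)/p$. The error term is quadratic in $\delta$, and it vanishes as $p\to1$ for $\zeta$ chosen as in Sect. 6.1.

### 6.3 A single line search in the inner approximation scheme

Let $\mathcal C$ be a polyhedron, and let test points $z^0,\dots,z^k\le\zeta\mathbf 1$ be given. The master problem of Fábián et al. (2018) minimizes $\sum_jt_j\phi(z^j)$ over convex weights $t_j$ such that $\sum_jt_jz^j\in\mathcal C$. We assume that it is feasible.

Let $\bar\phi$ be its optimum, and let $\bar z=\sum_jt_jz^j$ be the corresponding point. Linear programming duality supplies a vector $\bar u$ such that $\bar u^T(z-\bar z)\ge0$ on $\mathcal C$, and the reduced cost of a new column $z$ is

$$\bar\varrho(z)=\bar\phi+\bar u^T(z-\bar z)-\phi(z).$$

Convexity of $\phi$ gives $\bar\varrho(\bar z)\ge0$. Moreover, $\bar\varrho(z^*)\ge\bar\phi-\phi^*$.

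Use the constants (13) with $p=F(\bar z)$. In place of the steepest descent direction, take a solution $d^\circ$ of

$$\max\ \bar u^Td-E_w(d)\quad\text{subject to}\quad E_w(d)\le0,\quad\bar z+d\le\zeta\mathbf 1. \tag{18}$$

This is a separable problem with a single coupling constraint and a compact feasible set. Its data come from one gradient of $\phi$.

**Theorem 13** *In every iteration, the column $\bar z+\theta d^\circ$ satisfies*

$$\bar\varrho(\bar z+\theta d^\circ)\ \ge\ \theta\,\max\{\bar\varrho(z)\mid z\le\zeta\mathbf 1,\ F(z)\ge F(\bar z)\}\ \ge\ \theta\,(\bar\phi-\phi^*).$$

*The same bound therefore holds for an exact line search on the segment $[\bar z,\bar z+d^\circ]$.*

*Proof* Let $M$ be the optimum of (18). Take $z\le\zeta\mathbf 1$ with $F(z)\ge F(\bar z)$. By Proposition 8(a), the vector $z-\bar z$ is feasible in (18), and $\bar\varrho(z)\le\bar\varrho(\bar z)+M$.

By (14), we have $E_L(\theta d^\circ)=\theta E_w(d^\circ)\le0$. So Proposition 8(b) applies, and

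$$\bar\varrho(\bar z+\theta d^\circ)\ge\bar\varrho(\bar z)+\theta M\ge(1-\theta)\bar\varrho(\bar z)+\theta\bar\varrho(z)\ge\theta\bar\varrho(z).$$

The second claimed inequality follows by taking $z=z^*$. $\square$

This is a counterpart of estimate (54) in Fábián (2020), with an explicit constant and no initial phase. The maximum is taken over a truncated level set that contains $z^*$, rather than over $\mathbb R^n$.

A large reduced cost does not by itself bound the number of master iterations, and we claim no such bound for these columns alone. However, the same gradient also yields the point $z^+$ of (17). If $z^+$ is added as a column, the new master optimum is at most $\phi(z^+)$. By Theorem 10, the gap $\bar\phi-\phi^*$ then contracts by the factor $1-\theta$ in each iteration.

## 7 Illustration of the sharpness of the bounds

**The dependence on the probability level.** Let $n=2$, $r=r_{12}$, $z=(s,s)$ with $s>0$, and $h=(1,-1)$. By symmetry $g^Th=0$, and Observation 1(b) gives

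$$\frac{h^THh}{h^TGh}=s+(1+r)\frac{\partial_1\partial_2F}{a_1}.$$

As $r\to-1$, we have $F\to2\Phi(s)-1$, $\ a_1\to\Phi'(s)$ and $\partial_1\partial_2F\to0$, locally uniformly in $s>0$. Hence $w(p)$ in Theorem 2 cannot be replaced by anything larger than

$$\bar w(p)=\Phi^{-1}\Big(\frac{1+p}2\Big).$$

This remains true if only directions tangent to the level set are considered.

We have $\bar w(p)\sim\sqrt{\pi/2}\,p$ as $p\to0$, and $\bar w(p)\sim\Phi^{-1}(p)$ as $p\to1$. So $w$ is optimal up to an absolute factor on all of $(0,1)$, and asymptotically exact as $p\to1$. In particular, the constant $1/8$ in (2) cannot be raised above $\sqrt{\pi/2}$.

**The dependence on the dimension.** Suppose that a positive diagonal matrix $D$ satisfies $D\preceq H\preceq\kappa D$. Since $\operatorname{tr}D=\mathbf 1^TD\mathbf 1$, we have

$$\kappa\ge\frac{\operatorname{tr}H}{\mathbf 1^TH\mathbf 1}. \tag{19}$$

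Let all the correlations equal $1/2$, so that $V<2$. Then $F(s\mathbf 1)=\mathrm E\,\Phi(\sqrt2s-M_n)$, where $M_n$ is the maximum of $n$ independent standard normal variables. It is well known that $M_n-\sqrt{2\log n}\to0$ in probability.

Take $z=\sqrt{\log n}\,\mathbf 1$. Differentiating under the expectation, we find

$$F\to\frac12,\qquad\sum_ig_i\to\frac2{\sqrt\pi},\qquad\mathbf 1^TH\mathbf 1\to\frac4\pi .$$

The correlations are positive, so Observation 1(b) gives $H_{ii}\ge z_ig_i$. By (19),

$$\kappa\ge\Big(\frac{\sqrt\pi}2-o(1)\Big)\sqrt{\log n}.$$

Corollary 7 gives $O(\sqrt{\log n})$ at this point. Thus no diagonal scaling improves the order of that bound.

**The dependence on the correlation.** Let $n=2$, $z=0$ and $r\to1$. Then $\partial_1\partial_2F=(2\pi\sqrt{1-r^2})^{-1}$. By Observation 1(b), $\operatorname{tr}H\to\infty$ while $\mathbf 1^TH\mathbf 1$ stays bounded. By (19), any bound on the scaled condition number must depend on the correlation structure, although the lower bound on the curvature does not.

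## 8 Discussion

Relative to its own gradient, the objective of the normal probability maximization problem is strongly convex at every probability level. The modulus is independent of the dimension and of the correlation structure. Together with Theorem 6, this removes the need for regularization and for an assumption of good conditioning. It also gives an explicit linear rate from the first step.

Our complexity bounds count gradient evaluations and exact solutions of explicit convex subproblems. They are worst-case upper bounds with unoptimized constants, and they weaken when the distribution is nearly singular or the initial probability is small. The examples of Sect. 7 limit diagonal scaling, but they are not lower bounds for all algorithms.

We have not determined the best modulus. The first example suggests that, in directions tangent to a level set, Theorem 2 may hold with $\bar w(p)$ in place of $w(p)$. This would make the symmetric slab extremal at every level, and we leave it as an open question.

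## Appendix: Proof of Observation 1

Let $F_i$ be the distribution function of the nondegenerate normal vector $(\xi_j-r_{ij}\xi_i)_{j\ne i}$, with $F_i=1$ if $n=1$. This vector is independent of $\xi_i$, so

$$a_i(z)=\Phi'(z_i)\,F_i\big((z_j-r_{ij}z_i)_{j\ne i}\big). \tag{20}$$

(a) The function $F_i$ takes values in $(0,1]$, and it is logconcave by Prékopa's theorem. Moreover $\Phi'<1/2$.

(b) By (20), we have $\partial_ja_i\ge0$ for $j\ne i$, and $\partial_ia_i=-z_ia_i-\sum_{j\ne i}r_{ij}\partial_ja_i$.

(c) Project the facets with $\nu_i^Te>0$ onto the hyperplane $e^\perp$. By convexity, the projections overlap only in null sets. The number $a_i\,\nu_i^Te$ is the integral of $\Phi'$, evaluated at the height of the facet, over the $i$th projection, with respect to the standard Gaussian measure of $e^\perp$. So these numbers sum to at most $\Phi'(0)$. The same holds for $-e$, and $2\Phi'(0)=\sqrt{2/\pi}$.

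(d) We follow an argument of Nazarov (2003). Consider the points $\eta+s\nu_i$, where $s>0$ and $\eta$ lies in the relative interior of the $i$th facet. The nearest point of $K_z$ to such a point is $\eta$. Hence the $n$ sets obtained in this way are disjoint, and they lie outside $K_z$.

The $i$th set has Gaussian measure $a_i(1-\Phi(z_i))/\Phi'(z_i)$. The hazard rate $\Phi'/(1-\Phi)$ is increasing. By Birnbaum (1942), its value at $\zeta\ge0$ is at most $(\zeta+\sqrt{\zeta^2+4})/2\le\zeta+1$. Summing over $i$ gives the claim. $\square$
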